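# A SHORT PROOF OF THE INVERSE FUNCTION THEOREM FOR *H*-DIFFERENTIABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gowda's inverse function theorem concerns a function from an open subset of $R^n$ into $R^n$ whose $H$-differentials are compact, vary upper semicontinuously, and contain the Fréchet derivative wherever it exists. It provides a locally Lipschitzian, $H$-differentiable local inverse at any point where the $H$-differential is coherently oriented and the index equals the common sign of the determinants. We give a short proof of the whole theorem. By subtracting an affine function that matches the given one at two points, we obtain injectivity and the Lipschitz property of the inverse from a single count of zeros.

*Keywords:* $H$-differentiability; Inverse function theorem; Lipschitzian inverse; Degree; Coherent orientation; Semismooth

## 1 INTRODUCTION

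The purpose of this article is to simplify the proof of the main theorem of Gowda [6], which is stated in full as Theorem 2 below. That theorem is one of several nonsmooth extensions of the classical inverse function theorem. In 1976, Clarke [3] showed that a locally Lipschitzian function has a Lipschitzian local inverse at a point where its generalized Jacobian contains no singular matrix. In 1991, Kummer [12] characterized Lipschitzian invertibility through limits of difference quotients. In 1996, Pang and Ralph [14] gave a criterion for piecewise smooth functions in terms of determinantal signs and the topological index. Using the $H$-differentials of Ref. [7], Gowda placed the theorems of Clarke and of Pang and Ralph under one statement, which also covers semismooth functions. For a further development of the semismooth case, see Ref. [15].

The proof in Ref. [6] first establishes injectivity. For this it determines the sign of the index at every point near the reference point, including the points of nondifferentiability. The continuity, $H$-differentiability and Lipschitz property of the inverse are then obtained one after another, with the help of invariance of domain and a mean value theorem of Jeyakumar and Luc [8].

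A second route, for $n\ge 2$, passes through quasiregular mappings. Under the hypotheses of the theorem, the function is quasiregular near the reference point, up to a reflection. It is therefore open and discrete by Reshetnyak's theorem, and an index of $\pm1$ makes it a local homeomorphism [16]; see also Ref. [2]. A lower bound for its difference quotients is then available from Kovalev and Onninen [10, Lemma 12]. This route rests on considerably deeper results. Related degree arguments for orientation-preserving Sobolev functions are due to Ball [1] and Krömer [11].

We aim instead directly at the inequality

$$\|f(b)-f(a)\|\ge c\,\|b-a\|.$$

This is easier to prove than injectivity alone, because the pairs $(a,b)$ that violate it form an *open* set. If there is such a pair, there is one at which $f$ is differentiable. We subtract from $f$ an affine function of slope less than $c$ that agrees with $f$ at $a$ and $b$. For small $c$, this changes neither the degree, which is $\pm1$, nor the sign of the Jacobian determinant. But the difference has two zeros, and they force its degree to be at least two in absolute value. Once the inequality is known, the remaining assertions of the theorem take a few lines each.

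Several ingredients have earlier sources. Counting the preimages of a value chosen outside the image of a null set is a standard device [1,6], and the identity (7) below is taken from Ref. [6]. Linear perturbations are combined with degree theory by Kirchheim and Székelyhidi [9] and, following them, in Ref. [10, Lemma 13]. Rank-one perturbations that destroy regularity are familiar from Dontchev, Lewis and Rockafellar [4]. Our contribution is the use of a secant perturbation to reduce the theorem to one count of zeros; we have not seen this argument elsewhere.

## 2 PRELIMINARIES

We use the Euclidean norm for vectors and the induced norm for matrices. The letter $\Omega$ stands for an open subset of $R^n$, "differentiable" means Fréchet differentiable, and a *null set* is a set of Lebesgue measure zero. We fix a sign $\sigma\in\{1,-1\}$, so that both orientations can be treated together.

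### 2.1 *H*-differentials and Semismoothness

The following notions come from Refs. [6,7].

**DEFINITION 1** *A nonempty set $T(x)\subseteq R^{n\times n}$ is an $H$-differential of $f\colon\Omega\to R^n$ at $x\in\Omega$ if each sequence $x^k\to x$ has a subsequence $\{x^{k_j}\}$ such that, for some $A\in T(x)$,*

$$f(x^{k_j})-f(x)-A(x^{k_j}-x)=o(\|x^{k_j}-x\|). \tag{1}$$

*When an $H$-differential is given at every point of $\Omega$, we call $f$ semismooth at $x$ with respect to $T$ if*

$$f(x^k)-f(x)-A_k(x^k-x)=o(\|x^k-x\|)$$

*whenever $x^k\to x$ and $A_k\in T(x^k)$.*

The map $T$ is *upper semicontinuous* at $x$ if every open set containing $T(x)$ also contains $T(z)$ for all $z$ near $x$.

### 2.2 Lipschitzian Functions

We need two textbook facts [5] about a Lipschitzian function from an open subset of $R^n$ into $R^n$.

- It is differentiable outside a null set (Rademacher's theorem).
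- It maps null sets to null sets.

The next result, proved by a classical elementary argument, takes the place of the mean value theorem.

**PROPOSITION 1** *Suppose that $f$ has an $H$-differential $T(x)$ at each point $x$ of an open ball $C$, and that $\|A\|<L$ for all $A\in T(x)$ and $x\in C$. Then $f$ is Lipschitzian on $C$ with constant $L$.*

*Proof* Each $x\in C$ has a neighborhood on which $\|f(z)-f(x)\|\le L\|z-x\|$. Otherwise, (1) applied to a sequence of violating points would give an $A\in T(x)$ with $\|A\|\ge L$. In particular, $f$ is continuous.

Given $a,b\in C$, let $x$ be the point of the segment $[a,b]$ nearest to $b$ that satisfies $\|f(x)-f(a)\|\le L\|x-a\|$. If $x\ne b$, the points $z$ of the segment just beyond $x$ satisfy

$$\|f(z)-f(a)\|\le L\|z-x\|+L\|x-a\|=L\|z-a\|,$$

contrary to the choice of $x$. Hence $x=b$. ■

### 2.3 Two Properties of the Degree

Let $D\subseteq R^n$ be bounded and open, and let $F\colon\overline D\to R^n$ be continuous with no zero on $\partial D$. We write $\deg(F,D)$ for the topological degree of $F$ on $D$ at the value $0$. We use only the following standard properties [13].

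**(D1)** If $G\colon \overline D\to R^n$ is continuous and $\|G(x)\|<\|F(x)\|$ on $\partial D$, then $\deg(F-G,D)=\deg(F,D)$.

**(D2)** If $F$ has a nonsingular derivative at each of its zeros, then it has finitely many zeros and

$$\deg(F,D)=\sum_{F(x)=0}\operatorname{sgn}\det F'(x).$$

In particular, the degree is $0$ when $F$ has no zero.

Property (D2) does not require $F$ to be $C^1$. Indeed, if $F(a)=0$ and $F'(a)$ is nonsingular, then $\|F(x)-F'(a)(x-a)\|<\|F'(a)(x-a)\|$ for $x\neq a$ near $a$. So $a$ is an isolated zero, (D1) shows that the degree on a small ball about $a$ is $\operatorname{sgn}\det F'(a)$, and the additivity of the degree gives the formula.

Suppose that $f$ is continuous and $x^*$ is an isolated solution of $f(x)=f(x^*)$. Then $\operatorname{index}(f,x^*)$ is the common value of $\deg(f-f(x^*),D)$ over all sufficiently small open balls $D$ centered at $x^*$.

### 2.4 A Counting Result

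**PROPOSITION 2** *Let $D\subseteq R^n$ be bounded and open, and let $F\colon\overline D\to R^n$ be Lipschitzian with no zero on $\partial D$. Let $S\subseteq D$ be a null set such that $F'(x)$ exists and $\sigma\det F'(x)>0$ for all $x\in D\setminus S$. If $F$ vanishes at two distinct points $a,b\in D\setminus S$, then $\sigma\deg(F,D)\ge2$.*

*Proof* Since $F'(a)$ and $F'(b)$ are nonsingular, there are disjoint open balls $D_a,D_b\subseteq D$ about $a$ and $b$ whose closures contain no other zero of $F$. By (D2), $F$ has degree $\sigma$ on each of them.

As $F(S)$ is a null set, we can choose $p\notin F(S)$ with $\|p\|<\|F(x)\|$ on $\partial D\cup\partial D_a\cup\partial D_b$. By (D1), $F-p$ has the same degree as $F$ on each of $D$, $D_a$ and $D_b$. No zero of $F-p$ lies in $S$. So by (D2), each of these degrees is $\sigma$ times the number of zeros of $F-p$ in the corresponding set. Thus $F-p$ has one zero in $D_a$ and another in $D_b$, and hence $\sigma\deg(F,D)\ge 2$. ■

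## 3 INVERSE FUNCTION THEOREM FOR LIPSCHITZIAN FUNCTIONS

The main step does not involve $H$-differentials. Its statement can also be reached by the quasiregular route described in the introduction; what matters here is the proof.

**THEOREM 1** *Let $f\colon\Omega\to R^n$ be Lipschitzian and let $x^*\in\Omega$. Suppose that*

1. *there are a null set $S$ and a constant $K>0$ such that, for every $x\in\Omega\setminus S$, the derivative $f'(x)$ exists, $\sigma\det f'(x)>0$, and $\|f'(x)^{-1}\|\le K$;*
2. *$x^*$ is an isolated solution of $f(x)=f(x^*)$, and $\operatorname{index}(f,x^*)=\sigma$.*

*Then there are open neighborhoods $U\subseteq\Omega$ of $x^*$ and $V$ of $f(x^*)$, and a constant $c>0$, such that $f(U)=V$ and*

$$\|f(b)-f(a)\|\ge c\,\|b-a\|\qquad(\forall a,b\in U). \tag{2}$$

*Proof* After translations, $x^*=0$ and $f(x^*)=0$.

*Step 1* Take an open ball $D$ about $0$, of radius $r$, such that $\overline D\subseteq\Omega$ contains no other zero of $f$ and $\deg(f,D)=\sigma$. Let $2\rho>0$ be the minimum of $\|f\|$ on $\partial D$. By (D1),

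$$\deg(f-\ell,D)=\sigma\quad\text{for every affine }\ell\text{ with }\|\ell(x)\|<2\rho\text{ on }\partial D. \tag{3}$$

Put

$$V:=\{y:\|y\|<\rho\},\qquad U:=D\cap f^{-1}(V),\qquad c:=\min\Big\{\frac1K,\frac{\rho}{2r}\Big\}.$$

For $y\in V$, applying (3) to the constant function $\ell=y$ shows that $f-y$ has a zero in $D$. Hence $f(U)=V$.

*Step 2* Suppose that (2) fails. Both sides of (2) are continuous and $U\setminus S$ is dense in $U$, so it fails for some $a,b\in U\setminus S$, which are necessarily distinct. Define

$$M:=\frac{(f(b)-f(a))(b-a)^{\top}}{\|b-a\|^2},\qquad \ell(x):=f(a)+M(x-a),\qquad F:=f-\ell. \tag{4}$$

Then $F(a)=F(b)=0$ and $\|M\|=\|f(b)-f(a)\|/\|b-a\|<c$.

On $\partial D$ we have $\|\ell(x)\|<\rho+2rc\le2\rho$. So $F$ has no zero there, and (3) gives $\sigma\deg(F,D)=1$.

On the other hand, let $x\in D\setminus S$. Since $\|f'(x)^{-1}M\|<Kc\le1$, the matrix $f'(x)-tM$ is nonsingular for all $t\in[0,1]$. Therefore the determinant of $F'(x)=f'(x)-M$ has sign $\sigma$. Proposition 2 now gives $\sigma\deg(F,D)\ge2$, a contradiction. ■

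## 4 INVERSE FUNCTION THEOREM FOR *H*-DIFFERENTIABLE FUNCTIONS

We now prove Theorem 2 of Ref. [6]. The cases $\sigma=1$ and $\sigma=-1$ are its positively and negatively oriented versions.

**THEOREM 2** *Suppose that $f\colon\Omega\to R^n$ has an $H$-differential $T(x)$ at every $x\in\Omega$. Let $x^*\in\Omega$, and assume that*

(i) *$f'(x)\in T(x)$ whenever $f$ is differentiable at $x\in\Omega$;*

(ii) *$T$ is compact valued and upper semicontinuous on $\Omega$;*

(iii) *$\sigma\det A>0$ for every $A\in T(x^*)$;*

(iv) *$\operatorname{index}(f,x^*)=\sigma$.*

*Then:*

(a) *$f$ is locally Lipschitzian on $\Omega$.*

(b) *$f$ maps some open neighborhood $U$ of $x^*$ bijectively onto an open neighborhood $V$ of $f(x^*)$.*

(c) *At every $v\in V$, the inverse $g\colon V\to U$ has the $H$-differential*

$$R(v):=\{A^{-1}:A\in T(g(v))\}.$$

(d) *$g'(v)\in R(v)$ whenever $g$ is differentiable at $v\in V$.*

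(e) *$R$ is compact valued and upper semicontinuous on $V$.*

(f) *$g$ is locally Lipschitzian (in fact, Lipschitzian) on $V$.*

(g) *If $f$ is semismooth at $u\in U$ with respect to $T$, then $g$ is semismooth at $f(u)$ with respect to $R$.*

*Remark* The index in (iv) is well defined. If points $x^k\ne x^*$ with $f(x^k)=f(x^*)$ converged to $x^*$, then (1) would force some $A\in T(x^*)$ to be singular, contrary to (iii).

*Proof* (a) By (ii), $T$ is bounded on a ball about each point of $\Omega$, so Proposition 1 applies.

(b) and (f). By (iii), there is a $K>0$ such that the compact set $T(x^*)$ lies in the open set

$$\mathcal O_K:=\{A:\ \sigma\det A>0,\ \|A^{-1}\|<K\}. \tag{5}$$

By (ii) and (a), there is an open ball $C\subseteq\Omega$ about $x^*$ on which $T(x)\subseteq\mathcal O_K$ and $f$ has a Lipschitz constant $L>0$. Rademacher's theorem, (i) and (iv) show that Theorem 1 applies to $f$ on $C$. We obtain open neighborhoods $U\subseteq C$ of $x^*$ and $V=f(U)$ of $f(x^*)$ with

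$$c\,\|x-u\|\le\|f(x)-f(u)\|\le L\,\|x-u\|\qquad(\forall x,u\in U). \tag{6}$$

This proves (b) and (f).

For the remaining items, write $v=f(u)$ and $y=f(x)$, where $u,x\in U$. Every nonsingular matrix $A$ satisfies

$$g(y)-g(v)-A^{-1}(y-v)=-A^{-1}\big[f(x)-f(u)-A(x-u)\big]. \tag{7}$$

By (6), $y\to v$ if and only if $x\to u$, and a quantity is $o(\|y-v\|)$ if and only if it is $o(\|x-u\|)$.

(c) Given $y^k\to v$, apply (1) to the sequence $g(y^k)\to u$, and use the resulting subsequence and matrix $A\in T(u)$ in (7).

(d) Suppose that $g'(v)$ exists. By (6), $\|g'(v)d\|\ge\|d\|/L$ for all $d$, so $g'(v)$ is nonsingular. With $A=g'(v)^{-1}$, the left side of (7) is $o(\|y-v\|)$. Hence $f$ is differentiable at $u$ with $f'(u)=A$. By (i), $A\in T(u)$, that is, $g'(v)\in R(v)$.

(e) The map $R$ is the composition of the continuous function $g$, the map $T$, and matrix inversion, which is continuous on $\mathcal O_K$. So (e) follows from (ii).

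(g) Let $y^k\to v$ and $B_k\in R(y^k)$. Then $B_k=A_k^{-1}$ with $A_k\in T(g(y^k))$, and $\|B_k\|<K$. Take $y=y^k$ and $A=A_k$ in (7). The bracket is $o(\|g(y^k)-u\|)$ by the semismoothness of $f$ at $u$. Hence the left side is $o(\|y^k-v\|)$. ■

*Remark* In Ref. [6], the Lipschitz property of $g$ is the last link of a chain. The earlier links are a local error bound at every point near $x^*$, the sign of the index at every such point (in two cases), injectivity, continuity of $g$ by invariance of domain, and items (c) and (e), after which the mean value theorem is applied to $g$. Step 2 of Theorem 1, with Proposition 2, reaches the same conclusion without any of these. The only zeros it counts are those at which the derivative exists and is nonsingular.

Theorem 1 also applies to the Bouligand differential $\partial_B f(x^*)$, the set of limits of $f'(x^k)$ along sequences of differentiability points $x^k\to x^*$. For a locally Lipschitzian function this set need not be an $H$-differential, and the corresponding inversion result in Ref. [6, Corollary 4] assumes semismoothness. That assumption is not needed for the existence of a Lipschitzian inverse.

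**COROLLARY 1** *Let $f\colon\Omega\to R^n$ be locally Lipschitzian, and let $x^*$ be an isolated solution of $f(x)=f(x^*)$. If $\sigma\det A>0$ for all $A\in\partial_Bf(x^*)$ and $\operatorname{index}(f,x^*)=\sigma$, then $f$ has a Lipschitzian local inverse at $x^*$.*

*Proof* The compact set $\partial_Bf(x^*)$ lies in some $\mathcal O_K$. Then $f'(x)\in\mathcal O_K$ at all differentiability points near $x^*$. Otherwise, since $f'$ is bounded near $x^*$, some sequence $f'(x^k)$ with $x^k\to x^*$ would converge to a matrix outside $\mathcal O_K$. Now apply Rademacher's theorem and Theorem 1 on a small ball about $x^*$. ■

The converse, for a suitable sign $\sigma$, is Theorem 3 of Ref. [6].

## 5 CONCLUSION

We have proved all parts of Gowda's inverse function theorem under its original hypotheses. The only external results used are Rademacher's theorem, the preservation of null sets by Lipschitzian functions, and the degree properties (D1) and (D2). The inverse function theorems for $C^1$, piecewise smooth and semismooth functions, Clarke's theorem, and the implicit function theorem for $H$-differentiable functions are deduced from Theorem 2 in Ref. [6], and those deductions are unchanged.

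## References

[1] J.M. Ball (1981). Global invertibility of Sobolev functions and the interpenetration of matter. *Proceedings of the Royal Society of Edinburgh, Section A*, **88**, 315–328.

[2] A.P. Barreto, M.C. Fenille and L. Hartmann (2016). Inverse mapping theorem and local forms of continuous mappings. *Topology and its Applications*, **197**, 10–20.

[3] F.H. Clarke (1976). On the inverse function theorem. *Pacific Journal of Mathematics*, **64**, 97–102.

[4] A.L. Dontchev, A.S. Lewis and R.T. Rockafellar (2003). The radius of metric regularity. *Transactions of the American Mathematical Society*, **355**, 493–517.

[5] L.C. Evans and R.F. Gariepy (1992). *Measure Theory and Fine Properties of Functions*. CRC Press, Boca Raton.

[6] M.S. Gowda (2004). Inverse and implicit function theorems for $H$-differentiable and semismooth functions. *Optimization Methods and Software*, **19**, 443–461.

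[7] M.S. Gowda and G. Ravindran (2000). Algebraic univalence theorems for nonsmooth functions. *Journal of Mathematical Analysis and Applications*, **252**, 917–935.

[8] V. Jeyakumar and D.T. Luc (1998). Approximate Jacobian matrices for nonsmooth continuous maps and $C^1$-optimization. *SIAM Journal on Control and Optimization*, **36**, 1815–1832.

[9] B. Kirchheim and L. Székelyhidi (2008). On the gradient set of Lipschitz maps. *Journal für die reine und angewandte Mathematik*, **625**, 215–229.

[10] L.V. Kovalev and J. Onninen (2008). On invertibility of Sobolev mappings. arXiv:0812.2350.

[11] S. Krömer (2019). Global invertibility for orientation-preserving Sobolev maps via invertibility on or near the boundary. arXiv:1912.11086.

[12] B. Kummer (1991). Lipschitzian inverse functions, directional derivatives, and applications in $C^{1,1}$ optimization. *Journal of Optimization Theory and Applications*, **70**, 561–582.

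[13] N.G. Lloyd (1978). *Degree Theory*. Cambridge University Press, Cambridge, UK.

[14] J.-S. Pang and D. Ralph (1996). Piecewise smoothness, local invertibility, and parametric analysis of normal maps. *Mathematics of Operations Research*, **21**, 401–426.

[15] J.-S. Pang, D. Sun and J. Sun (2003). Semismooth homeomorphisms and strong stability of semidefinite and Lorentz complementarity problems. *Mathematics of Operations Research*, **28**, 39–63.

[16] S. Rickman (1993). *Quasiregular Mappings*. Springer-Verlag, Berlin.
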